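# Symmetry Breaking in the Norm Optimization Problem with Joint Chance Constraints and Independent Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** The norm optimization problem is a standard test for approximations of joint chance constraints. With independent standard normal coefficients, its solution is taken to be a point with equal coordinates. We ask when this is correct. For independent, identically distributed coefficients whose squares are gamma distributed, we determine all stationary points, local solutions and optimal solutions, in every dimension $d\ge2$ and at every risk level $\alpha$. With $m$ constraints, the symmetric point is optimal if and only if $(1-\alpha)^{1/m}\ge p_d$, for a threshold $p_d$ that decreases strictly with $d$. Below the threshold, the solution is unique up to permutation and has one large coordinate and $d-1$ equal small ones. For $d\ge3$ the solution jumps at the threshold, and the symmetric point survives on an interval of levels as a strict local solution that is not optimal. In the normal case, $p_2=1-1/e$ and $p_d\sim\sqrt{2/\pi}\,(d\log d)^{-1/4}$. A sharp bound for Gaussian ball probabilities in terms of the nuclear norm follows.

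**Keywords** Joint chance constraints · Stationary point · Symmetry breaking · Gaussian quadratic form · CVaR · DC-approximation

## 1 Introduction

Problems with joint chance constraints are usually nonconvex and are solved through approximations. Two common ones use Conditional Value at Risk (CVaR) [1, 2] and a difference of convex functions (DC) [3]. To judge an approximation, one needs a problem whose solution is known. Hong, Yang and Zhang [3] proposed the norm optimization problem

$$
\max_{x\ge0}\ \sum_{j=1}^d x_j\quad\text{s.t.}\quad \operatorname{Prob}\Big\{\sum_{j=1}^d\xi_{ij}^2x_j^2\le100,\ i=1,\dots,m\Big\}\ge1-\alpha. \tag{1}
$$

Sun, Xu and Wang [4, Sect. 6] test their convergence theory on (1), and versions of it recur in later work such as [5, 6]. For independent standard normal $\xi_{ij}$, the reference solution is

$$
x_1=\dots=x_d=10\Big/\sqrt{F_{\chi_d^2}^{-1}\big((1-\alpha)^{1/m}\big)}. \tag{2}
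$$

(The display in [4] omits the square root, but the numerical values there include it.)

Permutation invariance would justify (2) if the feasible set were convex, which in general it is not. We know of no earlier study of the range in which (2) is valid. Moreover, the theorems of [4] give convergence to stationary points, whereas the experiments measure the distance to (2). It is therefore natural to ask: *when is (2) optimal, what replaces it when it is not, and what other stationary points does (1) have?*

We answer these questions for i.i.d. coefficients with gamma distributed squares. The answer depends on $\alpha$ and $m$ only through $p=(1-\alpha)^{1/m}$ and involves three thresholds $\underline p_d\le p_d\le\bar p_d$. They coincide for $d=2$ and are distinct for $d\ge3$. Call a point *spiked* if it is a permutation of $(u,v,\dots,v)$ with $u>v>0$.

| Level | Local solutions | Optimal solutions |
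|---|---|---|
| $p>\bar p_d$ | symmetric point (the only stationary point) | symmetric point |
| $p_d<p<\bar p_d$ | symmetric point and $d$ spiked points | symmetric point |
| $\underline p_d<p<p_d$ | symmetric point and $d$ spiked points | spiked points |
| $p<\underline p_d$ | $d$ spiked points (among $2^d-1$ stationary points) | spiked points |

For normal coefficients, $\alpha=0.1$ always falls in the first row, so the reference values used in [4] are correct.

The closest earlier results concern a weighted sum $\sum x_j^2G_j$ of i.i.d. gamma variables under other normalizations. When $\prod x_j$ is fixed, equal weights maximize the distribution function at every point; see Okamoto [7] and Yu [8]. The case of fixed $\sum x_j^2$ is studied by Bock et al. [9] and Székely and Bakirov [10], and in [11–13]. Together with the Cauchy–Schwarz inequality, the tail comparisons in those papers give (2) when $p$ is close enough to $1$. They do not locate the threshold for fixed $\sum x_j$ or describe the solutions below it.

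From that literature we borrow the device of differentiating with respect to a weight by adding an exponential variable, and the use of unimodality to limit the number of distinct weights. The new steps are a differential equation showing that each curve of stationary points turns at most once, and comparison arguments in the shape parameters. The resulting picture resembles the phase diagram of the mean-field Potts model [14], although we use no result about that model.

Section 2 sets up the problem. Section 3 finds all stationary points, and Sect. 4 identifies the local and optimal solutions and the asymptotics of $p_d$. Section 5 treats the CVaR and DC-approximations, Sect. 6 specializes to normal coefficients, and Sect. 7 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbf 1$ for the vector of ones and $e_j$ for the unit vectors. $G_a$ denotes a gamma variable with shape $a$ and scale $1$, and $H_a$ is its distribution function. Gamma variables in the same sum are independent. Kummer's function is

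$$
M(a,c,\kappa):=\sum_{n\ge0}\frac{(a)_n}{(c)_n}\frac{\kappa^n}{n!}.
$$

For $c>a>0$ it is the moment generating function of the $\mathrm{Beta}(a,c-a)$ law, and $M(a,c,\kappa)\sim\Gamma(c)e^\kappa\kappa^{a-c}/\Gamma(a)$ as $\kappa\to\infty$. For $w>0$, convolution with the density of $w^2G_1$ is denoted by

$$
T_w\phi(t):=w^{-2}\int_0^t\phi(t-s)e^{-s/w^2}\,ds.
$$

### 2.2 Problem Statement

The following assumption is in force throughout.

**Assumption 2.1** We have $d\ge2$, $m\ge1$ and $\alpha\in(0,1)$. The $\xi_{ij}$ are independent, and each $\xi_{ij}^2$ is distributed as $2G_\theta$ for a fixed $\theta>0$.

Standard normal coefficients correspond to $\theta=1/2$. Let $F_x$ be the distribution function of $\sum_jx_j^2\xi_{1j}^2/2$. The rows are independent, so after dividing $x$ by $\sqrt{50}$, problem (1) becomes

$$
\max_{x\ge0}\ \sum_{j=1}^dx_j\quad\text{s.t.}\quad F_x(1)\ge p,\qquad p:=(1-\alpha)^{1/m}. \tag{3}
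$$

The feasible set is compact. The point (2) becomes $x^0:=H_{d\theta}^{-1}(p)^{-1/2}\,\mathbf 1$. A *stationary point* is a point satisfying the Karush–Kuhn–Tucker (KKT) conditions of (3). We set

$$
\underline p_d:=H_{d\theta}\big((d\theta+1)/2\big).
$$

Since $F_x(1)$ is continuous and strictly decreasing along rays, a point $x>0$ with $F_x(1)=p$ is a (strict) local solution of (3) if and only if it is a (strict) local maximizer of $F_{\cdot}(1)$ among points with the same coordinate sum. We use this equivalence without further comment.

### 2.3 Sums of Gamma Variables

Let $Q=\sum_jx_j^2G_{a_j}$, with $x\ge0$, $x\neq0$ and arbitrary shapes $a_j>0$. Let $F$ and $f$ be its distribution function and density, and put

$$
g(w):=w\,T_wf(1),\qquad g(0):=0.
$$

The derivative $g'$ is always taken with $f$ held fixed.

**Proposition 2.1** *For $t>0$, $F(t)$ is a smooth function of $t$, the weights and the shapes. Moreover,*

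$$
\partial_{x_j}F(1)=-2a_j\,g(x_j),\qquad \partial_{a_j}F(t)=-2\int_0^{x_j}w\,T_wf(t)\,dw, \tag{4}
$$

$$
tf(t)=\sum_ja_jx_j^2\,T_{x_j}f(t),\qquad w^2(T_wf)'=f-T_wf, \tag{5}
$$

*where terms with $x_j=0$ are omitted. If $x_i=x_j>0$ and $a_i=a_j$ for some $i\ne j$, the second derivative of $F(1)$ in the direction $e_i-e_j$ is $-4a_jg'(x_j)$.*

*Proof* The Laplace transform of $f$ is $L(z)=\prod_j(1+x_j^2z)^{-a_j}$. On the sector $|\arg z|\le3\pi/4$ we have $|1+w^2z|\ge2^{-1/2}$ for every real $w$. The inversion contour can therefore be bent to $\mathcal C=\{1+\tau e^{\pm3\pi i/4}:\tau\ge0\}$, which gives

$$
F(t)=\frac1{2\pi i}\int_{\mathcal C}e^{zt}L(z)\frac{dz}z.
$$

On $\mathcal C$ the factor $e^{zt}$ decays exponentially, so all derivatives may be taken under the integral, including at zero weights. The operator $T_w$ multiplies transforms by $(1+w^2z)^{-1}$. Now (4) and the last assertion follow from

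$$
\partial_w\log(1+w^2z)=2z\,\frac{w}{1+w^2z}.
$$

The first identity in (5) is the inverse transform of $-L'=L\sum_ja_jx_j^2/(1+x_j^2z)$. The second follows from the definition of $T_w$. □

We need two published facts.

- Every self-decomposable law, and in particular the law of $Q$, is unimodal [15].
- If $\psi\not\equiv0$ is piecewise continuous on $(0,\infty)$ and its Laplace transform converges on $(0,\infty)$, then the number of positive zeros of the transform, counted with multiplicity, is at most the number of sign changes of $\psi$ [16, Part V, Problem 80].

**Lemma 2.1** *There is $w_*>0$ such that $g'>0$ on $(0,w_*)$ and $g'<0$ on $(w_*,\infty)$.*

*Proof* For $\beta>0$, the function $e^{-\beta t}f(t)$ is proportional to the density of another sum of gamma variables, so it is unimodal. Thus $f'/f-\beta$ never passes from negative to positive values. It follows that $(f'/f)_+$ is nonincreasing, a property that also appears in [15].

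The derivative of $\sqrt{1-t}\,f(t)$ on $(0,1)$ has the sign of $(f'/f)_+-1/(2(1-t))$, which is strictly decreasing. Hence $\sqrt{1-t}\,f(t)$ is strictly unimodal, and it vanishes at $t=1$. For $\mu>0$,

$$
w\big(g(w)-\mu\big)=\int_0^\infty\Big[f(1-s)\mathbb 1_{\{s<1\}}-\frac{\mu}{\sqrt{\pi s}}\Big]e^{-s/w^2}\,ds,
$$

and the bracket changes sign at most twice. So $g$ takes each positive value at most twice, counted with multiplicity.

Finally, $g>0$ on $(0,\infty)$ and $g(0+)=g(\infty)=0$. Let $w_*$ maximize $g$. Any other zero of $g'$ would give a value taken at least three times with multiplicity. □

## 3 Optimality Conditions

### 3.1 Reduction to Two Values

**Proposition 3.1**

(i) *Every local solution of (3) is stationary. A point $x$ is stationary if and only if $x>0$, $F_x(1)=p$ and $g(x_1)=\dots=g(x_d)$.*

(ii) *The coordinates of a stationary point take at most two values. A local solution other than $x^0$ is spiked.*

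(iii) *The point $x^0$ is a strict local solution if $p>\underline p_d$, and is not a local solution if $p<\underline p_d$.*

*Proof* Part (i). By (4), the gradient of $F_x(1)$ at $x\ne0$ is nonzero and is supported on the positive coordinates. The gradients of the active constraints are therefore linearly independent, and the KKT conditions are necessary. They read $1+\nu_j=2\theta\lambda g(x_j)$, with $\lambda,\nu_j\ge0$ and complementarity. This forces $\lambda>0$ and $x_j>0$, and hence $\nu_j=0$.

Part (ii). The first claim follows from Lemma 2.1. If the two values are $u>v$, that lemma also gives

$$
g'(v)>0>g'(u). \tag{6}
$$

If $x_i=x_j=u$ with $i\neq j$, then $F_x(1)$ has a positive second derivative in the direction $e_i-e_j$. So $x$ is not a local solution.

Part (iii). Write $x^0=v\mathbf 1$. By symmetry, the Hessian of $F_x(1)$ on $\mathbf 1^\perp$ is $-2\theta g'(v)$ times the identity. Let $h$ be the density of $v^2G_{d\theta+2}$. Since

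$$
\partial_w\frac{w}{1+w^2z}=\frac{1-w^2z}{(1+w^2z)^2},
$$

we obtain

$$
g'(v)=h(1)-v^2h'(1)=h(1)\big(2-(d\theta+1)v^2\big). \tag{7}
$$

As $p=H_{d\theta}(v^{-2})$, this has the sign of $p-\underline p_d$. □

### 3.2 The Curves of Stationary Points

It is useful to allow real shapes $a,b>0$. For $u>v>0$, consider $Q=u^2G_a+v^2G_b$. We call $u/v$ the *ratio* of the pair $(u,v)$, $au+bv$ its *value*, and $F(1)$ its *level*. The pair is *critical* if $g(u)=g(v)$.

A stationary point with $k$ large coordinates corresponds to a critical pair of level $p$ with $a=k\theta$ and $b=(d-k)\theta$. The value of the pair is $\theta$ times the objective. Put

$$
c:=a+b+1,\qquad \rho(\kappa):=\frac{M(a+1,c,\kappa)}{M(a,c,\kappa)}.
$$

**Proposition 3.2** *The function $\rho$ maps $[0,\infty)$ onto $[1,\infty)$, has positive derivative, and satisfies*

$$
\kappa\rho'=\kappa\rho-(a\rho+b)(\rho-1). \tag{8}
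$$

*Let $\kappa(r)$ be its inverse. For each $r>1$ there is exactly one critical pair with ratio $r$, namely*

$$
u(r)=\sqrt{\frac{r^2-1}{\kappa(r)}},\qquad v(r)=\frac{u(r)}r. \tag{9}
$$

*Proof* Give each integer $n\ge0$ a probability proportional to the $n$th term of $M(a,c,\kappa)$. Then $\rho=1+\mathbb E[n]/a$, and $\kappa\rho'=\operatorname{Var}(n)/a>0$ for $\kappa>0$. Also $\rho'(0)=1/c$, and $\rho\sim\kappa/a$ at infinity.

For an arbitrary pair, let $\kappa=v^{-2}-u^{-2}$. Direct convolution gives

$$
f(t)=\frac{t^{a+b-1}e^{-t/v^2}}{\Gamma(a+b)\,u^{2a}v^{2b}}\,M(a,a+b,\kappa t). \tag{10}
$$

Put $A=u^2T_uf$ and $B=v^2T_vf$. Applying (10) with shapes $(a+1,b)$ and $(a,b+1)$, and using (5), we get

$$
\frac{A(t)}{B(t)}=\rho(\kappa t),\qquad tf=aA+bB,\qquad A'=f-\frac A{u^2},\qquad B'=f-\frac B{v^2}. \tag{11}
$$

Differentiating $A/B$ yields (8). At $t=1$, (11) gives

$$
\frac{g(u)}{g(v)}=\frac vu\,\rho\big(v^{-2}-u^{-2}\big), \tag{12}
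$$

from which (9) follows. □

Let $S(r)$ and $P(r)$ be the value and level of the pair (9). They extend continuously to $r=1$, where $u^2=v^2=2/c$. As $r\to\infty$ we have $u\to\infty$. Thus

$$
P(1)=H_{a+b}(c/2),\qquad P(\infty)=0,\qquad S(\infty)=\infty.
$$

By (4), $P'=-2g(v)S'$, so $P$ and $S$ move in opposite directions.

**Theorem 3.1**

(i) *If $a\ge b$, then $S'>0$ on $(1,\infty)$.*

(ii) *If $a<b$, there is $r_*>(b/a)^{1/3}$ such that $S'<0$ on $(1,r_*)$, $S'>0$ on $(r_*,\infty)$, and $S''(r_*)>0$.*

*Proof* Define

$$
Y:=(ar+b)(r-1)\frac{\kappa'(r)}{\kappa(r)},\qquad Z:=\frac{2(ar^3+b)}{r(1+r)},\qquad W:=ar+\frac br.
$$

All three tend to $a+b$ as $r\downarrow1$. From $S^2=(ar+b)^2(r^2-1)/(r^2\kappa(r))$ we obtain

$$
\frac{S'}S=\frac{Z-Y}{2(ar+b)(r-1)}. \tag{13}
$$

Equation (8) says that $1+1/Y=r\kappa(r)/((ar+b)(r-1))$. Logarithmic differentiation gives

$$
Y'=\frac{Y(1+Y)(W-Y)}{(ar+b)(r-1)}. \tag{14}
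$$

We measure how far $Z$ is from solving (14). Let $\gamma=b/a$. Using

$$
W-Z=\frac{(r-1)(b-ar^2)}{r(1+r)},\qquad \frac{Z'}Z=\frac{3ar^2}{ar^3+b}-\frac{1+2r}{r(1+r)},
$$

we find

$$
\frac{Z(1+Z)(W-Z)}{(ar+b)(r-1)}-Z'=\frac{ZR}{r(1+r)}, \tag{15}
$$

where

$$
R:=(1+Z)\frac{\gamma-r^2}{\gamma+r}+\frac{\gamma(1+2r)-r^3(2+r)}{\gamma+r^3}.
$$

By (14) and (15), the difference $D=Y-Z$ satisfies

$$
D'+\frac{\beta(r)}{r-1}D=\frac{ZR}{r(1+r)}.
$$

Here $-(ar+b)\beta(r)$ is the divided difference of the cubic $y\mapsto y(1+y)(W-y)$ at $Y$ and $Z$. So $\beta$ is continuous on $[1,\infty)$ and $\beta(1)=c>0$. The integrating factor $I(r)=\exp\int_2^r\beta(s)(s-1)^{-1}ds$ therefore tends to $0$ as $r\downarrow1$, and

$$
I(r)D(r)=\int_1^r\frac{I(s)Z(s)}{s(1+s)}R(s)\,ds. \tag{16}
$$

It remains to find the sign of $R$. If $r>1$ and $r^2\ge\gamma$, the first term of $R$ is nonpositive. The second is negative, because $r^2(1+2r)<r^3(2+r)$. For $\gamma\le1$ this gives $D<0$ on $(1,\infty)$, and (13) proves Part (i).

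Now let $\gamma>1$, and put $N=1+\gamma/r^3$. Then

$$
\frac{NR}{2+r}=\left[\frac N{2+r}+\frac{2a\,r^2N^2}{(1+r)(2+r)}\right]\frac{\gamma-r^2}{\gamma+r}+\frac{\gamma(1+2r)}{r^3(2+r)}-1. \tag{17}
$$

We claim that (17) decreases strictly on $[1,\sqrt\gamma]$. Only the second term in the bracket needs checking. Its logarithmic derivative, multiplied by $r$, equals

$$
\frac1{1+r}+\frac2{2+r}-\frac{6\gamma}{\gamma+r^3}\le\frac3{1+r}-\frac6{1+r}<0,
$$

where we used $r^2\le\gamma$. This proves the claim.

For $1\le r\le\gamma^{1/3}$, the first term of $R$ is positive and the second is nonnegative. So $R$ has exactly one zero $r_0$ in $(1,\infty)$, it changes sign there from positive to negative, and $r_0>\gamma^{1/3}$.

By (16), $ID$ increases from $0$ up to $r_0$ and has negative derivative afterwards. It must become negative, since $S\to\infty$. Thus $D$ has a unique zero $r_*>r_0$, and this zero is simple. Part (ii) now follows from (13). □

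Set $r_*=1$ when $a\ge b$. In both cases define

$$
\bar p(a,b):=P(r_*)=\max_{r\ge1}P(r).
$$

**Proposition 3.3** *On $\{0<a<b\}$ the function $\bar p$ is smooth and $\partial_a\bar p<\partial_b\bar p<0$. Moreover, $\bar p(a,b)\to\bar p(a,a)$ as $b\downarrow a$.*

*Proof* Smoothness follows from $S''(r_*)>0$. Since $P'(r_*)=0$, we may compute the partial derivatives with the ratio held fixed.

Fix the critical pair $(u,v)$ of ratio $r_*$, let $\kappa=v^{-2}-u^{-2}$, and put

$$
\Psi(t):=uT_uf(t)-vT_vf(t)=\frac{B(t)}u\big(\rho(\kappa t)-r_*\big).
$$

Then $\Psi(0)=\Psi(1)=0$ and $\Psi'(1)>0$. When the shapes vary, the critical pair of this ratio is $(u,v)/\sqrt t$, where $t>0$ solves $\Psi(t)=0$. Its level is $F(t)$.

Apply the shape derivative in (4) to $Q+u^2G_1$ and $Q+v^2G_1$, and differentiate in $t$. This gives $\partial_b\Psi=-2\int_0^vw\,T_w\Psi'\,dw$, and the same formula for $\partial_a\Psi$ with upper limit $u$. Implicit differentiation then yields

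$$
\partial_a\bar p=2\int_0^uw\,T_w\omega(1)\,dw,\qquad \partial_b\bar p=2\int_0^vw\,T_w\omega(1)\,dw,\qquad \omega:=\frac{f(1)}{\Psi'(1)}\Psi'-f.
$$

Both inequalities follow if $\omega<0$ on $(0,1)$. For this it suffices that $\Psi'/f$ increases strictly on $(0,1]$.

Write $r=\rho(\kappa t)\in(1,r_*]$. By (11),

$$
\frac{\Psi'(t)}{f(t)}=\frac1u-\frac1v+\frac t{u^3}\,\frac{r_*^3-r}{ar+b}.
$$

The last term is positive. Since $t\,dr/dt=(ar+b)(r-1)/Y(r)$, its logarithmic derivative multiplied by $t$ is

$$
1-\frac{r-1}{Y(r)}\,\frac{ar_*^3+b}{r_*^3-r}\ \ge\ 1-\frac{r-1}{Y(r)}\,\frac{ar^3+b}{r^3-r}\ =\ 1-\frac{Z(r)}{2Y(r)}\ \ge\ \frac12.
$$

The first inequality holds because $(as+b)/(s-r)$ decreases in $s>r$. The second holds because $Y\ge Z$ on $(1,r_*]$. This proves the assertion on the derivatives.

Finally, fix $r>1$. By Theorem 3.1(i), $S'(r)>0$ when $b=a$, and hence also when $b$ is close to $a$. So $r_*\to1$ as $b\downarrow a$, which gives the limit. □

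Define $\bar p_{d,k}:=\bar p(k\theta,(d-k)\theta)$ and $\bar p_d:=\bar p_{d,1}$. Note that $\bar p_2=\underline p_2$.

**Theorem 3.2** *Let Assumption 2.1 hold, and let $K\subset\{1,\dots,d\}$ have $k$ elements, $1\le k<d$. The stationary points whose largest coordinates are exactly those in $K$ are given by (9), with $a=k\theta$, $b=(d-k)\theta$ and $P(r)=p$, $r>1$.*

(i) *If $k\ge d/2$, there is one such point for $p<\underline p_d$ and none otherwise.*

(ii) *If $k<d/2$, then $\bar p_{d,k}>\underline p_d$. There is one such point for $p\le\underline p_d$, two for $\underline p_d<p<\bar p_{d,k}$, one for $p=\bar p_{d,k}$, and none for $p>\bar p_{d,k}$.*

(iii) *The numbers $\bar p_{d,k}$ decrease strictly in $k<d/2$, and $\bar p_d$ decreases strictly in $d\ge2$.*

*In particular, there are $2^d-1$ stationary points for $p<\underline p_d$, and $x^0$ is the only one for $p>\bar p_d$.*

*Proof* By Propositions 3.1 and 3.2, we must count the roots of $P(r)=p$ in $(1,\infty)$. We have $P(1)=\underline p_d$ and $P(\infty)=0$, so Parts (i) and (ii) follow from Theorem 3.1. Part (iii) follows from Proposition 3.3. □

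## 4 Analysis of Local and Optimal Solutions

In this section $a=\theta$ and, unless stated otherwise, $b=(d-1)\theta$. For $p<\bar p_d$, let $r$ be the unique root of $P(r)=p$ in $(r_*,\infty)$, and define

$$
x^1:=\big(u(r),v(r),\dots,v(r)\big).
$$

By Theorem 3.1, the ratio $r$ decreases strictly with $p$ and satisfies

$$
r>(d-1)^{1/3}. \tag{18}
$$

### 4.1 Local Solutions

**Theorem 4.1** *Let Assumption 2.1 hold.*

(i) *If $p<\bar p_d$, the local solutions other than $x^0$ are exactly the $d$ permutations of $x^1$, and they are strict. If $p\ge\bar p_d$, there are none.*

(ii) *The point $x^0$ is a local solution if and only if $p>\underline p_d$, or $d=2$ and $p=\underline p_2$.*

*Proof* Let $\varphi_\sigma(r)$ be the level of the pair $(u,v)$ with value $\sigma$ and ratio $r\ge1$. This pair is $\sigma/S(r)$ times the pair (9). By (4) and (12), for $r>1$,

$$
\varphi_\sigma'(r)=2a\,g(v)\,\frac{\partial u}{\partial r}\left[1-\frac1r\,\rho\Big(\frac{\kappa(r)S(r)^2}{\sigma^2}\Big)\right].
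$$

Since $\partial u/\partial r>0$ and $\rho'>0$,

$$
\varphi_\sigma'(r)=\big(\sigma-S(r)\big)\times(\text{a smooth positive function}). \tag{19}
$$

Part (i). Only spiked stationary points need to be considered. At such a point $\sigma=S(r)$. If $r\le r_*$, then (19) shows that $\varphi_\sigma$ decreases strictly just to the left of $r$, so the point is not a local solution.

If $r>r_*$, then $\varphi_\sigma''(r)<0$. The space $\mathbf 1^\perp$ is the sum of the line through $(d-1,-1,\dots,-1)$ and the subspace $\{y:y_1=0,\ \sum y_j=0\}$. By symmetry, these are orthogonal with respect to the Hessian of $F_x(1)$. We have just shown that the Hessian is negative on the line. On the subspace it is $-2\theta g'(v)$ times the identity, which is negative definite by (6). Hence the point is a strict local solution.

Part (ii). In view of Proposition 3.1(iii), assume $p=\underline p_d$, so that $x^0$ has value $\sigma=S(1)$. If $d\ge3$, then $\varphi_\sigma$ increases strictly on $[1,r_*]$ by (19), and $x^0$ is not a local solution. If $d=2$, then $x^0$ is the only stationary point and is therefore optimal. □

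### 4.2 Optimal Solutions

**Theorem 4.2** *Under Assumption 2.1, there is a number $p_d$, depending only on $d$ and $\theta$, with the following properties.*

(i) *If $p>p_d$, then $x^0$ is the unique optimal solution. If $p<p_d$, the optimal solutions are the $d$ permutations of $x^1$.*

(ii) *We have $p_2=\underline p_2=\bar p_2$, and at this level only $x^0$ is optimal. For $d\ge3$ we have $\underline p_d<p_d<\bar p_d$, and at $p=p_d$ the optimal solutions are $x^0$ and the $d$ permutations of $x^1$.*

(iii) *$p_2>p_3>p_4>\cdots$.*

*Proof* Parts (i) and (ii). For $d=2$ they follow from Theorem 4.1. For the remaining cases, and with a view to Part (iii), let $b$ be any real number greater than $a$.

For $\sigma\ge S(r_*)$ we compare two pairs of value $\sigma$. One is the symmetric pair $u_0=v_0=\sigma/(a+b)$. The other is the critical pair $(u_1,v_1)$ with ratio at least $r_*$. For $i=0,1$, let $P_i$, $f_i$ and $g_i$ be the corresponding level and functions, and let $\mu_i=g_i(u_i)=g_i(v_i)$. These depend smoothly on $(\sigma,b)$ for $\sigma>S(r_*)$.

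Evaluating the first identity in (5) and its derivative at $t=1$ gives

$$
f_i(1)=\mu_i\sigma,\qquad \frac{f_i'(1)}{f_i(1)}=a+b-1-\frac1\sigma\Big(\frac a{u_i}+\frac b{v_i}\Big). \tag{20}
$$

By the Cauchy–Schwarz inequality,

$$
\frac a{u_1}+\frac b{v_1}>\frac{(a+b)^2}{\sigma}=\frac a{u_0}+\frac b{v_0}.
$$

So $\log(f_1/f_0)$ has negative derivative at $t=1$. By (10), this function is an affine function plus the logarithm of a moment generating function, and hence is convex. It therefore decreases strictly on $(0,1]$:

$$
\frac{f_1(t)}{f_1(1)}>\frac{f_0(t)}{f_0(1)},\qquad 0<t<1. \tag{21}
$$

Integrating (21) and using (20), we obtain

$$
\mu_1/P_1<\mu_0/P_0. \tag{22}
$$

Next, (4) and the relation $a\,du_i+b\,dv_i=d\sigma-v_i\,db$ give

$$
dP_i=-2\mu_i\,(d\sigma-J_i\,db),\qquad J_i:=\int_0^{v_i}\Big(1-\frac{g_i(w)}{\mu_i}\Big)dw. \tag{23}
$$

By (22) and (23), $\partial_\sigma\log(P_1/P_0)>0$. By (19), $P_1<P_0$ at $\sigma=S(r_*)$ and $P_1>P_0$ at $\sigma=S(1)$. Hence $P_1=P_0$ at exactly one value $\hat\sigma(b)$. It lies in $(S(r_*),S(1))$ and is smooth in $b$.

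Call the common level $\hat p(b)$. Both $P_i$ decrease in $\sigma$, so $P(1)<\hat p(b)<\bar p(a,b)$. The pair $(u_1,v_1)$ has a larger value than the symmetric pair of the same level exactly when $P_1>P_0$, that is, when its level is below $\hat p(b)$. With $p_d:=\hat p((d-1)\theta)$, Theorem 4.1 gives Parts (i) and (ii).

Part (iii). Along $\sigma=\hat\sigma(b)$, subtracting the two equations in (23) yields

$$
J_0-J_1=\frac{\hat p'(b)}2\Big(\frac1{\mu_0}-\frac1{\mu_1}\Big).
$$

Here $\mu_1<\mu_0$ by (22), so it suffices to show that $J_0>J_1$. By (20),

$$
\frac{g_i(w)}{\mu_i}=\frac\sigma w\int_0^1\frac{f_i(1-s)}{f_i(1)}\,e^{-s/w^2}ds.
$$

Thus (21) gives $g_1/\mu_1>g_0/\mu_0$ on $(0,\infty)$. Since $\hat p(b)>P(1)$, formula (7) with $a+b$ in place of $d\theta$ gives $g_0'(v_0)>0$. By Lemma 2.1, $g_0\le\mu_0$ on $(0,v_0]$. As $v_1<v_0$, it follows that $J_0>J_1$.

Therefore $\hat p'<0$, and $p_d$ decreases strictly for $d\ge3$. Finally, $p_3<\bar p_3<\bar p_2=p_2$ by Theorem 3.2(iii). □

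*Remark 4.1* For $d\ge3$, (18) shows that the ratio of the largest to the smallest optimal coordinate jumps from $1$ to more than $(d-1)^{1/3}$ at $p_d$. The loss from imposing symmetry is unbounded. Indeed, as $p\downarrow0$ with $d$ fixed, the objective at $x^0$ has order $p^{-1/(2d\theta)}$, while at the feasible point $H_\theta^{-1}(p)^{-1/2}e_1$ it has order $p^{-1/(2\theta)}$.

### 4.3 Asymptotics of the Threshold

Chernoff's bound gives $\underline p_d\le\sqrt e\,(\sqrt e/2)^{d\theta}$. So the symmetric point remains a local solution down to exponentially small levels. It ceases to be optimal at a much higher level.

**Theorem 4.3** *For fixed $\theta>0$, as $d\to\infty$,*

$$
p_d\sim\frac{\theta^\theta}{\Gamma(\theta+1)}\,(d\log d)^{-\theta/2}.
$$

*Proof* Put $\Lambda=\theta\sqrt{d\log d}$ and $K=(\log d)^{1/4}$, so that $K\sqrt b=o(\Lambda)$. Fix $\lambda>0$ with $\lambda\ne1$, and take

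$$
p=\frac{(\lambda\theta^2/\Lambda)^\theta}{\Gamma(\theta+1)}=d^{-\theta/2+o(1)}.
$$

It suffices to show that, for large $d$, $p<p_d$ if $\lambda<1$ and $p\ge p_d$ if $\lambda>1$. Fix $\lambda'$ strictly between $\lambda$ and $1$, and put $q=\lambda'\theta^2/\Lambda$. We use that $H_\theta(s)\le s^\theta/\Gamma(\theta+1)$, with asymptotic equality as $s\downarrow0$.

By Cramér's moderate deviation estimate, $H_{d\theta}(d\theta-\eta\Lambda)=d^{-\eta^2\theta/2+o(1)}$ for each fixed $\eta>0$. Hence $H_{d\theta}^{-1}(p)=d\theta-(1+o(1))\Lambda$, and the value $\sigma_0$ of $x^0$ satisfies

$$
\sigma_0^2=\frac{(d\theta)^2}{H_{d\theta}^{-1}(p)}=b+(1+o(1))\Lambda. \tag{24}
$$

Suppose first that $\lambda<1$, and let $b_+=b+K\sqrt b$. Every $u,v\ge0$ with $qu^2+b_+v^2=1$ has level at least

$$
H_\theta(q)H_b(b_+)\sim(\lambda'/\lambda)^\theta p,
$$

and so is feasible for large $d$. The maximum of $(\theta u+bv)^2$ on this ellipse is

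$$
\frac{\theta^2}q+\frac{b^2}{b_+}=b+\Big(\frac1{\lambda'}+o(1)\Big)\Lambda>\sigma_0^2.
$$

Thus $p<p_d$.

Now let $\lambda>1$, and suppose that $p<p_d$ along a subsequence. Let $(u,v)$ be the pair of $x^1$, with ratio $r$ and value $\sigma>\sigma_0$. With $t=v^{-2}$,

$$
p=\operatorname{Prob}\{r^2G_\theta+G_b\le t\},\qquad \sigma^2=\frac{(\theta r+b)^2}t.
$$

*Case 1: $r\le\sqrt d$.* Let $z=0.9\Lambda/b$. If $t\le b-0.9\Lambda$, then Chernoff's bound and (18) give

$$
p\le e^{zt}(1+r^2z)^{-\theta}(1+z)^{-b}\le(r^2z)^{-\theta}e^{-bz^2/2}\le d^{-(1/6+0.405)\theta+o(1)}.
$$

This is impossible for large $d$, because $1/6+0.405>1/2$. Hence

$$
\sigma^2\le\frac{(b+\theta\sqrt d)^2}{b-0.9\Lambda}=b+(0.9+o(1))\Lambda.
$$

*Case 2: $r>\sqrt d$.* Let $b_-=b-K\sqrt b$ and $X=(b_--G_b)_+/(qd)$. For $s\ge0$,

$$
\operatorname{Prob}\{b_--G_b>s\sqrt b\}\le e^{-(K+s)^2/2}.
$$

Also $\sqrt b/(qd)=O(K^2)$. The $n$th moment of $X$ is therefore $O(K^{2n}e^{-K^2/2})$, which tends to $0$ for each $n\ge1$. If $t\le b_-+r^2q$, then

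$$
p\le\mathbb E\big[H_\theta(q(1+X))\big]\le(1+o(1))\frac{q^\theta}{\Gamma(\theta+1)}=(1+o(1))\Big(\frac{\lambda'}\lambda\Big)^\theta p,
$$

which is impossible. So $t>b_-+r^2q$, and the Cauchy–Schwarz inequality gives

$$
\sigma^2\le\frac{\theta^2}q+\frac{b^2}{b_-}=b+\Big(\frac1{\lambda'}+o(1)\Big)\Lambda.
$$

In both cases (24) gives $\sigma<\sigma_0$ for large $d$, a contradiction. □

## 5 CVaR and DC-Approximation

In the scaling of (3), let $C(x):=\max_i\sum_jx_j^2\xi_{ij}^2/2-1$. The CVaR approximation replaces the chance constraint by $\mathrm{CVaR}_{1-\alpha}(C(x))\le0$. For $\varepsilon\in(0,1)$, the DC-approximation replaces it by

$$
\mathbb E[(C(x)+\varepsilon)_+]-\mathbb E[C(x)_+]\le\varepsilon\alpha,
\quad\text{that is,}\quad
\frac1\varepsilon\int_{1-\varepsilon}^1F_x(t)^m\,dt\ge1-\alpha. \tag{25}
$$

Both approximations are conservative. The sequential convex approximation (SCA) method of [3] repeatedly linearizes $\mathbb E[C(x)_+]$ at the current point and solves the resulting convex problem. In [4] it is started from the CVaR solution. All expectations in the next result are exact.

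**Proposition 5.1** *Let Assumption 2.1 hold.*

(i) *The CVaR approximation has a unique optimal solution, and it is symmetric. If SCA starts at a symmetric feasible point of (25), all its iterates are symmetric.*

(ii) *If $p>p_d$ and $\varepsilon\le1-H_{d\theta}^{-1}(p_d)/H_{d\theta}^{-1}(p)$, the DC-approximation has a unique optimal solution, and it is symmetric.*

(iii) *If $p<p_d$ and $\sqrt{1-\varepsilon}\,\sum_jx_j^1>\sum_jx_j^0$, no optimal solution of the DC-approximation is symmetric. The second condition holds for all small $\varepsilon$.*

*Proof* Part (i). The function $C$ is almost surely strictly convex, and $C(x)>0$ with positive probability for $x\ne0$. Hence $\mathrm{CVaR}_{1-\alpha}(C(x))$ and $\mathbb E[(C(x)+\varepsilon)_+]$ are strictly convex on $\mathbb R_+^d$. In the CVaR problem and in each SCA subproblem, the midpoint of two different solutions would be strictly feasible and could be improved. The solution is thus unique, and permutation invariance makes it symmetric.

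Part (ii). Let $y\mathbf 1$ be the largest symmetric point satisfying (25). It is feasible for (3), so $y^{-2}\ge H_{d\theta}^{-1}(p)$. Hence $F_{y\mathbf 1}(t)>p_d$ for $t>1-\varepsilon$. By Theorem 4.2(i) and scaling, every other $x\ge0$ with $\sum_jx_j\ge yd$ has $F_x(t)<F_{y\mathbf 1}(t)$ for these $t$. Such an $x$ violates (25).

Part (iii). The point $\sqrt{1-\varepsilon}\,x^1$ satisfies (25), while no symmetric feasible point is better than $x^0$. □

Thus, below the threshold and for small $\varepsilon$, SCA with exact expectations cannot approach an optimal solution from the CVaR starting point.

## 6 Normal Coefficients

In this section $\theta=1/2$. Then

$$
\underline p_d=\operatorname{Prob}\{\chi_d^2\le d/2+1\},\qquad p_2=1-\frac1e,\qquad p_d\sim\sqrt{\frac2\pi}\,(d\log d)^{-1/4}.
$$

Theorems 3.2 and 4.2 give the following answer to the question in the introduction.

**Corollary 6.1** *For independent standard normal coefficients, (2) solves (1) if and only if $\alpha\le1-p_d^{\,m}$. It does so in every dimension $d\ge2$ if and only if $\alpha\le1-(1-1/e)^m$, and in that range it is the only stationary point.*

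*Example 6.1* The experiment in [4] has $d=m=2$. Formula (2) is then correct exactly for $\alpha\le2/e-1/e^2\approx0.6004$. Its failure at large $\alpha$ can be seen directly. At $\alpha=0.99$ it gives an objective of about $43.6$, while the point $(79.5,0)$ is feasible.

The threshold is also the best constant in a Gaussian inequality. Let $\|A\|_*$ denote the sum of the singular values of a matrix $A$.

**Corollary 6.2** *Let $\xi$ be a standard normal vector in $\mathbb R^d$, $d\ge2$. For every nonzero $d\times d$ matrix $A$ and every $t>0$,*

$$
\operatorname{Prob}\{\|A\xi\|\le t\|A\|_*\}\le\max\big\{p_d,\ \operatorname{Prob}\{\|\xi\|\le td\}\big\}.
$$

*The constant $p_d$ cannot be replaced by a smaller one.*

*Proof* By rotation invariance, we may take $A=\operatorname{diag}(x)$ with $x\ge0$. When $\operatorname{Prob}\{\|\xi\|\le td\}\ge p_d$, the inequality restates the optimality of $x^0$. For smaller $t$ it follows by monotonicity.

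For $p<p_d$, take $x=x^1$ and choose $t$ so that the left-hand side equals $p$. Since $x^1$ is strictly better than $x^0$, we have $\operatorname{Prob}\{\|\xi\|\le td\}<p$. So the constant must be at least $p$. □

## 7 Concluding Remarks

For normal coefficients and the usual small risk levels, the norm optimization problem has a single stationary point. Agreement with (2) therefore confirms that a method finds stationary points, but it does not test whether the method can avoid poor local solutions. The levels $\underline p_d<p<p_d$, with $d\ge3$, provide such a test, with all competing solutions known.

Symmetry can also fail at small risk levels when the coefficients are not normal. Markov's inequality gives $\underline p_d\ge1-2d\theta$. Hence, for any fixed $d\ge2$, $m$ and $\alpha$, the symmetric point is not even a local solution once $\theta$ is small enough.

The proofs use independence, the gamma law and the equal objective coefficients. We have not treated the correlated version of the problem in [3], nor the stationary points of its sample average approximation.
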